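# Optimal Rates for Distributed Optimization with Arbitrary Local Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoCoA⁺ framework of Ma et al. minimizes a regularized loss on $K$ machines, using any local solver that removes an expected fraction $1-\Theta$ of the error of a local subproblem. Its cost is linear in a condition number $\kappa$ for smooth losses, and in a ratio $\Lambda/\epsilon$ for Lipschitz losses. Existing acceleration schemes reduce the number of communication rounds, but they require increasingly accurate local solutions. We show that this price need not be paid. With the same subproblems and the same notion of local quality, our framework reaches an expected duality gap $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ or $O(\sqrt{\Lambda/\epsilon})$ rounds, using on average only $O(1/(1-\Theta))$ solver calls per round. We prove that both the round count and the call count are optimal, up to absolute constants, among linear-span frameworks. The main new tool is a dyadic system of look-ahead warm starts. It also removes the extra logarithmic factor of Catalyst for an arbitrary linearly convergent inner method.

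## 1 Motivation

When training data are spread over several machines, it is attractive to reuse a well-tuned single-machine solver on each of them. Building on [2, 3], Ma, Konečný, Jaggi, Smith, Jordan, Richtárik and Takáč [1] showed that very little is needed from such a solver. It suffices that each call shrinks the error of a local subproblem by a fixed factor $\Theta<1$ in expectation. Their rates, however, are those of an unaccelerated method.

Momentum reduces the number of rounds [4, 5], but it also amplifies local errors. The standard remedy is to solve the subproblems to a relative accuracy that is polynomially small in the condition number or the iteration count [6, 7, 8]. A solver of fixed quality must then be called logarithmically many times per round. The known ways to avoid this overhead [9, 19, 20] ask more of the solver than a decrease in objective value.

This paper determines what can be achieved when a decrease in objective value is all that is known.

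### 1.1 Contributions

*Acceleration at Constant Local Cost.* We replace $\kappa$ and $\Lambda/\epsilon$ in the two main theorems of [1] by their square roots. No logarithmic factor is added to the number of solver calls, and the number of rounds no longer depends on $\Theta$.

*Unchanged Subproblems and Certificate.* The solver sees the subproblems of [1], with the same losses and the same parameters $\lambda$ and $\sigma'$. Our bounds hold for the duality gap used in [1], also when the losses are non-smooth.

*Look-Ahead Warm Starts.* We solve subproblems at predicted future positions, on all dyadic time scales, and interpolate between the results. The local errors are then governed by second differences of the iterates, rather than first differences. The construction applies to general composite convex problems.

*Matching Lower Bounds.* For every $\Theta$, neither the round count nor the leading term of the call count can be improved by more than a constant factor in the linear-span model.

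### 1.2 Outline

Section 2 fixes the cost model and the problem. Section 3 describes the framework, and Section 4 states the results. Section 5 discusses earlier work and identifies the ingredients taken from it. All proofs are in Appendix A.

## 2 Background and Problem Formulation

In one *round*, every machine contributes a vector in $\mathbb R^d$ and receives the sum. Suppose a round takes time $c$ and a solver call takes time $\mathcal T$. A method with $\mathcal I$ rounds and $\mathcal N$ calls per machine, made in lockstep, costs
$$\mathrm{TIME}=\mathcal I\,c+\mathcal N\,\mathcal T .$$
CoCoA⁺ has $\mathcal I=\mathcal N$. We will minimize both counts at once.

### 2.1 Problem Formulation

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ be nonzero and let $\lambda>0$. The primal and dual problems are
$$\min_{w\in\mathbb R^d}P(w):=\frac1n\sum_{i=1}^n\ell_i(x_i^Tw)+\lambda g(w),\qquad \max_{\alpha\in\mathbb R^n}D(\alpha):=-f(\alpha)-R(\alpha),$$
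where
$$v(\alpha):=\frac{X\alpha}{\lambda n},\qquad f(\alpha):=\lambda g^*(v(\alpha)),\qquad R(\alpha):=\frac1n\sum_{i=1}^n\ell_i^*(-\alpha_i).$$
We put $w(\alpha):=\nabla g^*(v(\alpha))$, so that $\nabla f(\alpha)=\frac1nX^Tw(\alpha)$. The duality gap is
$$\mathrm{Gap}(\alpha):=P(w(\alpha))-D(\alpha).$$
A point is *feasible* if $R$ is finite there. We are given a feasible $\alpha^0$ and a positive number $\epsilon_0\ge\max D-D(\alpha^0)$.

*Notation.* Machine $k$ stores the examples in $\mathcal P_k$, where $\mathcal P_1,\dots,\mathcal P_K$ partition $\{1,\dots,n\}$. The vector $h_{[k]}$ and the matrix $X_{[k]}$ are obtained by zeroing the entries or columns outside $\mathcal P_k$. The function $R_k$ collects the terms of $R$ indexed by $\mathcal P_k$. Euclidean and spectral norms are written $\|\cdot\|$.

### 2.2 Technical Assumptions

Throughout, each $\ell_i:\mathbb R\to\mathbb R$ is convex and $g:\mathbb R^d\to\mathbb R$ is $1$-strongly convex. Since the losses are finite, $R$ grows superlinearly, so all minima below are attained. We treat two cases.

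- **Smooth losses.** Each $\ell_i$ is $(1/\gamma)$-smooth. Then $R$ is $(\gamma/n)$-strongly convex.
- **Lipschitz losses.** Each $\ell_i$ is $L$-Lipschitz. Then all feasible points lie in $[-L,L]^n$.

The subproblem parameter $\sigma'$ is any number such that
$$\|Xh\|^2\le\sigma'\sum_{k=1}^K\|X_{[k]}h\|^2\quad\text{for all }h.\tag{1}$$
This is the condition of [1] for additive aggregation, the most favorable setting of its theorems. The choice $\sigma'=K$ is always valid.

With $\sigma_k:=\|X_{[k]}\|^2$, $\sigma_{\max}:=\max_k\sigma_k$ and $\sigma:=\sum_k\sigma_k|\mathcal P_k|$, the rates of [1] are governed by
$$\kappa:=1+\frac{\sigma_{\max}\sigma'}{\lambda\gamma n},\qquad \Lambda:=\frac{L^2\sigma\sigma'}{\lambda n^2}.$$
For balanced partitions with $\|x_i\|\le1$ and $\sigma'=K$, one has $\kappa\le1+1/(\lambda\gamma)$ and $\Lambda\le L^2/\lambda$, independently of $K$.

## 3 The Framework

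The framework has three layers. The procedure Solve minimizes a block-separable model by calling the local solvers. The procedure Epoch runs accelerated steps on top of Solve. An outer loop chains epochs together.

### 3.1 The Local Subproblems

The solver on machine $k$ receives $w\in\mathbb R^d$ and $\alpha_{[k]}$ with $R_k(\alpha_{[k]})<\infty$. Over vectors $h$ supported on $\mathcal P_k$, it approximately maximizes
$$\mathcal G_k(h;w,\alpha_{[k]}):=-\frac1nw^TX_{[k]}h-\frac{\sigma'}{2\lambda n^2}\|X_{[k]}h\|^2-R_k(\alpha_{[k]}+h).\tag{LO}$$
Up to an additive constant, this is subproblem (LO′) of [1] with shared vector $v\in\partial g(w)$.

We measure distances with the semi-inner product
$$\langle h,h'\rangle:=\frac{2\sigma'}{\lambda n^2}\sum_{k=1}^K(X_{[k]}h)^T(X_{[k]}h'),\qquad |h|:=\langle h,h\rangle^{1/2}.$$
Our procedures minimize objectives of the form $F=\phi+R$, where
$$\phi=f+\sum_j\frac{\mu_j}2|\cdot-a_{j-1}|^2,\qquad \mu_j\ge0,\quad\sum_j\mu_j\le\frac12.\tag{2}$$
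The empty sum gives $F=-D$. Let $B_\phi(u,y):=\phi(u)-\phi(y)-\nabla\phi(y)^T(u-y)$. Since $g^*$ is $1$-smooth, (1) gives
$$0\le B_f(u,y)\le\tfrac14|u-y|^2,\qquad 0\le B_\phi(u,y)\le\tfrac12|u-y|^2.\tag{3}$$

For a *center* $y\in\mathbb R^n$, which need not be feasible, define the model
$$Q_y(u):=\phi(y)+\nabla\phi(y)^T(u-y)+\tfrac12|u-y|^2+R(u).$$
By (3),
$$F(u)\le Q_y(u)\le F(u)+\tfrac12|u-y|^2.\tag{4}$$
Let $p(y)$ be a minimizer of $Q_y$. Define the residual and the model error by
$$r(y):=y-p(y),\qquad e(u;y):=Q_y(u)-Q_y(p(y)).$$

**Lemma 3.1.** *For all centers $y,y'$ and all feasible $u,u'$:*

*(a)* $|u-p(y)|^2\le2e(u;y)$;

*(b)* $F(u)\le F(u')+\langle r(y),y-u'\rangle-\frac12|r(y)|^2+e(u;y)$;

*(c)* $e(u;y')\le2e(u;y)+|y-y'|^2$;

*(d)* $S(y,y'):=\langle r(y)-r(y'),y-y'\rangle\ge0$.

The next lemma is the reason for interpolating warm starts. In contrast to (c), its bound contains no squared distance between centers.

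**Lemma 3.2.** *For all centers $y^-,y^+$ and all feasible $u^-,u^+$,*
$$e\Big(\frac{u^-+u^+}2;\frac{y^-+y^+}2\Big)\le\sum_\pm\Big(3e(u^\pm;y^\pm)+4|r(y^\pm)|^2\Big)+\frac12S(y^-,y^+).$$

Here $\Theta$ denotes the quality of the local solvers, which is defined in Section 4.1.

> **Algorithm 1: $\mathrm{Solve}(y,u,\eta)$, for feasible $u$ and $\eta\in(0,1]$**
>
> Repeat $\lceil\frac2{1-\Theta}\ln\frac1\eta\rceil$ times, on all machines $k$ in parallel:
>
> 1. Set $w_k:=w(y)+\frac{2\sigma'}{\lambda n}X_{[k]}\big(u-y+\sum_j\mu_j(y-a_{j-1})\big)$.
> 2. Call the local solver on $\mathcal G_k(\cdot\,;w_k,u_{[k]})$ to obtain $h_{[k]}$.
> 3. Set $u_{[k]}:=u_{[k]}+\frac12h_{[k]}$.
>
> Return $u$.

### 3.2 Epochs with Look-Ahead Warm Starts

An accelerated method produces centers $y_0,y_1,\dots$ and needs a starting point for each model. The center itself may be infeasible. The previous solution is feasible, but it lags by a whole momentum step, which can be much longer than the residual we want to compute. We therefore keep feasible points that lie ahead of the current center, at distances $1,2,4,\dots$ in time. Distant points are computed accurately but rarely.

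Let $T$ be a power of two. For $1\le t\le T$, let $\tau(t)$ be the largest power of two dividing $t$, and let $\tau(0):=T$. Set
$$\delta:=2^{-16},\qquad\eta_t:=\delta\,\tau(t)^{-5},\qquad b_t:=2T+t.$$

> **Algorithm 2: $\mathrm{Epoch}(a,T)$, for feasible $a$**
>
> Set $u_{-1}=y_{-1}=z_0=q_0=q_T:=a$. For $t=0,\dots,T$:
>
> 1. *Communication.* Set $y_t:=\frac{b_tu_{t-1}+z_t}{b_t+1}$ and $\dot y_t:=y_t-y_{t-1}$. Compute $v(y_t)$ in one round.
> 2. *Main step.* Set $u_t:=\mathrm{Solve}(y_t,q_t,\eta_t)$.
> 3. *Look-ahead.* If $t<T$, then for each power of two $\tau$ with $1\le\tau<\tau(t)$, in decreasing order, set
> $$q_{t+\tau}:=\mathrm{Solve}\big(y_t+\tau\dot y_t,\ \tfrac12(u_t+q_{t+2\tau}),\ \eta_{t+2\tau}\big).$$
> 4. *Debiasing.* Set $c_0:=u_t$. Compute $c_i:=\mathrm{Solve}(y_t,c_{i-1},\frac18)$ for $i=1,2,\dots$, tossing a fair coin after each. Stop at the first index $I$ that gives heads. Set $\tilde r_t:=y_t-u_t-2^I(c_I-c_{I-1})$.
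> 5. *Momentum.* Set $z_{t+1}:=z_t-T\tilde r_t$.
>
> Return $u_T$.

Each $q_m$ with $0<m<T$ is computed exactly once, at time $m-\tau(m)$. Since $\tau(t+2\tau)\ge2\tau$ in step 3, the point $q_{t+2\tau}$ is available when needed. Every starting point is feasible by convexity.

### 3.3 The Complete Method

Phase I below reduces the dual suboptimality. Phase II converts small suboptimality into a small duality gap.

> **Algorithm 3: Look-ahead CoCoA, with target gap $\epsilon$**
>
> Let $J$ be the least positive integer with $4^J\ge6\kappa$ (smooth losses) or $4^J\ge104\Lambda/\epsilon$ (Lipschitz losses).
>
> **Phase I.** Use $F=-D$ and start from $a:=\alpha^0$.
>
> - *Smooth losses.* Repeat $a:=\mathrm{Epoch}(a,2^J)$ a total of $\lceil8\ln(8\epsilon_0/\epsilon)\rceil$ times.
> - *Lipschitz losses.* Set $a:=\mathrm{Solve}(a,a,\min\{1,\Lambda/\epsilon_0\})$. Then, for $j=1,\dots,J$, repeat $a:=\mathrm{Epoch}(a,2^j)$ eight times.
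>
> **Phase II.** Set $a_0:=a$ and $F_0:=-D$. For $j=1,\dots,J$:
>
> 1. Set $\mu_j:=4^{j-J-1}$ and $F_j:=F_{j-1}+\frac{\mu_j}2|\cdot-a_{j-1}|^2$.
> 2. Obtain $a_j$ from $a_{j-1}$ by $21$ consecutive epochs on $F_j$ with $T=2^{J-j+2}$.
>
> Return $\bar\alpha:=a_J$.

Since $\sum_j\mu_j\le1/3$, every $F_j$ has the form (2).

### 3.4 Communication-Efficient Implementation

All vectors in $\mathbb R^n$ are stored blockwise. The only global information used by Solve is $v(y)$. For the look-ahead centers it is already known, because
$$v(y_t+\tau\dot y_t)=(1+\tau)v(y_t)-\tau v(y_{t-1}).$$
An epoch therefore takes $T+1$ rounds. The coins are independent of the solvers and are shared between machines, for example through a common seed. All machines thus make the same number of calls between two rounds. Only $O(\log 2T)$ look-ahead points are stored at any time.

## 4 Main Results

### 4.1 Quality of Local Solutions

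**Assumption 4.1 (Local quality).** There is $\Theta\in[0,1)$ such that every call of a local solver returns a possibly random $h$ with
$$\mathbb E\big[\max\mathcal G_k-\mathcal G_k(h)\big]\le\Theta\big[\max\mathcal G_k-\mathcal G_k(0)\big].$$
The expectation is conditional on the history before the call.

This is Assumption 4.1 of [1], imposed on the instances of (LO) that our algorithm poses. In these instances $w$ need not equal $w(\alpha)$ for the current dual point. We assume nothing else about the solver.

**Lemma 4.2.** *Under Assumption 4.1, the output $u'$ of $\mathrm{Solve}(y,u,\eta)$ is almost surely feasible, and $\mathbb E\,e(u';y)\le\eta\,e(u;y)$ conditionally on the history.*

### 4.2 Complexity Bounds

All constants hidden by $O(\cdot)$ are absolute.

**Theorem 4.3 (Smooth loss functions).** *Let the losses be $(1/\gamma)$-smooth, let Assumption 4.1 hold, and let $0<\epsilon\le\epsilon_0$. Then Algorithm 3 returns $\bar\alpha$ with $\mathbb E\,\mathrm{Gap}(\bar\alpha)\le\epsilon$, and*
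$$\mathcal I=O\Big(\sqrt\kappa\,\log\frac{2\epsilon_0}\epsilon\Big),\qquad\mathbb E\,\mathcal N=O\Big(\frac{\sqrt\kappa}{1-\Theta}\log\frac{2\epsilon_0}\epsilon\Big).$$

**Theorem 4.4 (Lipschitz loss functions).** *Let the losses be $L$-Lipschitz, let Assumption 4.1 hold, and let $\epsilon>0$. Then Algorithm 3 returns $\bar\alpha$ with $\mathbb E\,\mathrm{Gap}(\bar\alpha)\le\epsilon$, and*
$$\mathcal I=O\Big(1+\sqrt{\frac\Lambda\epsilon}\Big),\qquad\mathbb E\,\mathcal N=O\bigg(\frac1{1-\Theta}\Big(\sqrt{\frac\Lambda\epsilon}+\log\Big(2+\frac{\epsilon_0}\Lambda\Big)\Big)\bigg).$$

The last logarithm is a start-up cost that does not depend on $\epsilon$. It corresponds to the term $t_0$ in [1]. Both theorems rest on the following estimate.

**Theorem 4.5 (One epoch).** *Let Assumption 4.1 hold, and let $F=\phi+R$ be as in (2), with a minimizer $u^\star$ and minimum $F^\star$. Then $\mathrm{Epoch}(a,T)$ makes $O(T/(1-\Theta))$ expected calls per machine, and*
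$$\mathbb E\,F(u_T)-F^\star\le\frac34\big(F(a)-F^\star\big)+\frac{3\,|a-u^\star|^2}{16\,T^2}.$$

### 4.3 Lower Bounds

Take $g=\frac12\|\cdot\|^2$ and $\alpha^0=0$. Let $U_k$ be the span of the outputs that the solver on machine $k$ has produced so far. Let $W$ be the value of $\sum_kXU_k$ at the latest round, with $W=\{0\}$ before the first round.

A *linear-span framework* is a possibly randomized method that satisfies two conditions:

- Every call on machine $k$ has $\alpha_{[k]}\in U_k$ and $w\in W+XU_k$.
- The final output lies in $\sum_kU_k$.

It may change $\sigma'>0$ from call to call. CoCoA⁺, its accelerated version [4], and Algorithm 3 all belong to this class.

**Theorem 4.6 (Optimality).** *Fix $\Theta\in[0,1)$, an even $K$, and one of the following sets of parameters.*

*(i) Numbers $\kappa>1$ and $\varrho\in(0,\frac13)$. Put $N:=\frac{\sqrt\kappa-1}4\ln\frac1{3\varrho}$ and $\epsilon:=\varrho\,(\max D-D(0))$.*

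*(ii) Numbers $\Lambda>0$ and $0<\epsilon\le\Lambda/400$. Put $N:=\frac1{13}\sqrt{\Lambda/\epsilon}$.*

*Then there is a problem with $\|x_i\|\le1$, $\sigma'=2$, and the given $\kappa$ (smooth losses) or $\Lambda$ (Lipschitz losses), together with deterministic local solvers satisfying Assumption 4.1, for which the following holds. Every linear-span framework with $\mathbb E[\max D-D(\bar\alpha)]\le\epsilon$ uses, in expectation, at least $N-1$ rounds and at least $N/(4(1-\Theta))$ calls per machine, averaged over the machines.*

The duality gap dominates the dual suboptimality, so these bounds apply to the gap as well.

### 4.4 Discussion and Interpretations of Convergence Results

The table lists leading terms for large $\kappa$ and $\Lambda/\epsilon$, with $\epsilon_0\le1$.

| Method | $(1-\Theta)\,\mathcal N$, smooth | $(1-\Theta)\,\mathcal N$, Lipschitz | Measure |
|---|---|---|---|
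| CoCoA⁺ [1] | $\kappa\log\frac{\kappa}{(1-\Theta)\epsilon}$ | $\Lambda/\epsilon$ | gap |
| Inexact acceleration [4, 6, 7] | $\sqrt\kappa\,\log\kappa\,\log\frac1\epsilon$ | $\sqrt{\Lambda/\epsilon}\,\log\frac\Lambda\epsilon$ | dual suboptimality |
| **Theorems 4.3 and 4.4** | $\sqrt\kappa\,\log\frac1\epsilon$ | $\sqrt{\Lambda/\epsilon}$ | gap |
| **Lower bound** | $\sqrt\kappa\,\log\frac1\epsilon$ | $\sqrt{\Lambda/\epsilon}$ | either |

The second row is not stated in this form in the cited papers. It is the cost of meeting their accuracy requirements by repeated calls to a solver of quality $\Theta$.

Linear convergence in fact needs only growth in the seminorm $|\cdot|$.

**Corollary 4.7 (Quadratic growth).** *In Theorem 4.5, suppose that $F(a)-F^\star\ge\frac\mu2|a-u^\star|^2$ for some minimizer $u^\star$ and some $\mu>0$. If $T^2\ge3/\mu$, then $\mathbb EF(u_T)-F^\star\le\frac78(F(a)-F^\star)$.*

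The analysis of an epoch does not use the distributed structure. It therefore gives a version of Catalyst [7] without the extra logarithm.

**Corollary 4.8 (Generic acceleration).** *Let $F:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, closed and $\mu$-strongly convex, and let $\beta\ge\mu$. Suppose that a routine, given any $y$ and any starting point in $\operatorname{dom}F$, halves in expectation the suboptimality for $F+\frac\beta2\|\cdot-y\|^2$. Then $O(\sqrt{\beta/\mu}\,\log(2\epsilon_0/\epsilon))$ expected runs of the routine reduce the suboptimality for $F$ from $\epsilon_0$ to an expected value of at most $\epsilon\le\epsilon_0$.*

*Remark (Unknown quality).* Unlike CoCoA⁺, Algorithm 3 uses an upper bound on $\Theta$. If none is known, run it with target $\epsilon/4$ and the guesses $1-\Theta=1,\frac12,\frac14,\dots$, until the computed gap is at most $\epsilon$. By Markov's inequality, each valid guess succeeds with probability at least $3/4$. The expected number of calls keeps its order, and the expected number of rounds grows by a factor $O(\log\frac2{1-\Theta})$.

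## 5 Discussion and Related Work

*Distributed Methods with Local Solvers.* The subproblem (LO), Assumption 4.1 and the damping of updates come from [1, 2]. Lee and Chang [17] extended unaccelerated linear convergence beyond strongly convex duals. The closest distributed method is AccCoCoA⁺ [4]. It has an $O(1/t^2)$ rate for dual suboptimality, with a shrinking subproblem parameter and additive local errors that must decay with $t$. For the gap it relies on the conversion in [16], which loses a square root for Lipschitz losses. Acc-DADM [5] obtains square-root dependence on the condition number, up to further logarithms, by solving a sequence of more strongly regularized problems.

*Inexact Acceleration.* With exact local solutions, accelerated round counts are classical [15, 22]. So are $O(1/t^2)$ gaps at suitably averaged primal points [24]. What is new here is attaining these counts with a constant amortized number of weak solver calls. The inexact analyses [6, 7, 8] lead to a logarithmic overhead. Such an overhead also appears in the recent total complexity bound of Li and Wang [18] for a related double-loop method. Criteria of Monteiro–Svaiter type [19, 20] allow constant relative error, but require subgradient information at the approximate solution. Garber [21] shows that a different relaxation, the weak proximal oracle, admits no acceleration at all.

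*Debiased Proximal Points.* The closest technique is RECAPP, by Carmon, Jambulapati, Jin and Sidford [9]. Following [10, 11], it updates the momentum with a multilevel Monte Carlo estimate. Step 4 of Algorithm 2, and its role in the potential argument, are taken from that work. RECAPP requires a two-point guarantee: the error must be small relative to the distance from the exact solution to the center, plus a Bregman divergence at the previous iterate. It obtains this through constructions specific to SVRG and mirror-prox. Assumption 4.1 measures both terms at a single feasible point. The look-ahead scheme and its analysis (Lemmas 3.2 and A.2) bridge this difference, and to our knowledge they are new.

*Recursive Regularization.* Phase II adapts a method for making gradients small, due to Allen-Zhu [12] and sharpened by Lan, Ouyang and Zhang [13]. We combine it with the line-segment argument of [1] to bound the gap.

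*Lower Bounds.* Splitting Nesterov's chain [15] between two machines is due to Arjevani and Shamir [14], who proved round lower bounds of the same orders in their model. Independent copies of a chain are also a standard device [23]. Theorem 4.6 combines the two to capture the dependence on $\Theta$.

## 6 Conclusion

A fixed relative improvement of the CoCoA⁺ subproblems is enough for optimal communication and an optimal number of local calls, with the duality gap as certificate. Our results are theoretical. The absolute constants are large and have not been tuned, we report no experiments, and optimality is proved only among linear-span frameworks. We do not know whether the coin tosses in Algorithm 2 can be avoided.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

Write $p=p(y)$ and $p'=p(y')$. Part (a) holds because $Q_y-\frac12|\cdot|^2$ is convex and $p$ minimizes $Q_y$.

By (4) and (a),
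$$F(u)-e(u;y)\le Q_y(p)\le F(u')+\tfrac12|u'-y|^2-\tfrac12|u'-p|^2 .$$
Substituting $u'-p=(u'-y)+r(y)$ gives (b).

For (c), let $\psi:=\frac12|\cdot|^2-\phi$. Then $Q_y=F+B_\psi(\cdot,y)$, and $0\le B_\psi(u,y)\le\frac12|u-y|^2$ by (3). Put $\Delta:=\nabla\psi(y')-\nabla\psi(y)$. For every $h$ and every real $s$,
$$0\le B_\psi(y'+sh,y)=B_\psi(y'+sh,y')+B_\psi(y',y)+s\Delta^Th\le\tfrac{s^2}2|h|^2+\tfrac12|y-y'|^2+s\Delta^Th .$$
Hence $\pm\Delta^Th\le|y-y'|\,|h|$. Using this and (a),
$$\begin{aligned}e(u;y')&=Q_y(u)-Q_y(p')-\Delta^T(u-p')\\&\le e(u;y)-\tfrac12|p-p'|^2+|y-y'|\big(|u-p|+|p-p'|\big)\\&\le\tfrac12\big(\sqrt{2e(u;y)}+|y-y'|\big)^2.\end{aligned}$$
This implies (c). Taking $u=p$ and applying (a) at $y'$ gives $|p-p'|\le|y-y'|$. Therefore $S(y,y')=|y-y'|^2-\langle p-p',y-y'\rangle\ge0$. ∎

### A.2 Proof of Lemma 3.2

Let $u$ and $y$ be the two midpoints. Write $e=e(u;y)$, $p=p(y)$, $e^\pm=e(u^\pm;y^\pm)$, $r^\pm=r(y^\pm)$, $\bar r=\frac12(r^-+r^+)$ and $S=S(y^-,y^+)$. By (4) and convexity,
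$$e\le\tfrac12F(u^-)+\tfrac12F(u^+)-F(p)+\tfrac12|u-y|^2 .$$
Apply Lemma 3.1(b) to $(u^\pm,y^\pm)$ with $u'=p$. Since $\frac12\sum_\pm\langle r^\pm,y^\pm-y\rangle=S/4$ and $\frac14\sum_\pm|r^\pm|^2\ge\frac12|\bar r|^2$, we obtain
$$e\le\tfrac12(e^-+e^+)+\tfrac14S+\Big[\langle\bar r,y-p\rangle-\tfrac12|\bar r|^2+\tfrac12|u-y|^2\Big].$$
We have $y-u=\bar r+\xi$ with $\xi:=\frac12\sum_\pm(p(y^\pm)-u^\pm)$. The bracket therefore equals
$$|\bar r|^2+2\langle\bar r,\xi\rangle+\tfrac12|\xi|^2+\langle\bar r,u-p\rangle\le4|\bar r|^2+|\xi|^2+\tfrac14|u-p|^2 .$$
Lemma 3.1(a) gives $|\xi|^2\le e^-+e^+$ and $\frac14|u-p|^2\le e/2$. Thus $e\le3(e^-+e^+)+\frac12S+8|\bar r|^2$. Finally, $8|\bar r|^2\le4|r^-|^2+4|r^+|^2$. ∎

### A.3 Proof of Lemma 4.2

Consider one repetition, started at $u$. Define the convex function
$$A(h):=\nabla\phi(y)^Th+\langle u-y,h\rangle+R(u+h)-R(u).$$
Then $A(0)=0$ and $Q_y(u+h)-Q_y(u)=A(h)+\frac12|h|^2$. By the choice of $w_k$, the total gain in the local subproblems is
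$$G(h):=\sum_k\big[\mathcal G_k(h_{[k]})-\mathcal G_k(0)\big]=-A(h)-\tfrac14|h|^2 .$$
In particular $\max G\ge e(u;y)$. Since $G$ is block-separable, Assumption 4.1 gives $\mathbb E\,G(h)\ge(1-\Theta)e(u;y)$. By convexity,
$$Q_y(u+\tfrac12h)-Q_y(u)\le\tfrac12A(h)+\tfrac18|h|^2=-\tfrac12G(h).$$
Each repetition thus multiplies the expected model error by at most $1-\frac{1-\Theta}2$, which proves the bound. A finite expected error implies almost sure feasibility. ∎

### A.4 Proof of Theorem 4.5

Write $r_t:=r(y_t)$, $e_t:=e(u_t;y_t)$, $e^\circ:=e(a;a)$ and $\ddot y_t:=\dot y_{t+1}-\dot y_t$. Note that $y_0=a$ and $\dot y_0=0$. Define
$$\Sigma_e:=\sum_{t=0}^T\mathbb Ee_t,\qquad\Sigma_r:=\sum_{t=0}^T\mathbb E|r_t|^2,\qquad\Sigma_y:=\mathbb E|\dot y_T|^2+\sum_{t=0}^{T-1}\mathbb E|\ddot y_t|^2 .$$
For a random vector $\xi$, let $|\xi|_2:=(\mathbb E|\xi|^2)^{1/2}$. We first prove two lemmas. The first is the standard multilevel estimate (compare [9]).

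**Lemma A.1.** *Conditionally on the history before step 4, we have $\mathbb E\langle\tilde r_t,h\rangle=\langle r_t,h\rangle$ for every $h$, and $\mathbb E|\tilde r_t|^2\le|r_t|^2+11e_t$.*

*Proof.* Regard the sequence $(c_i)$ as continued indefinitely, independently of $I$. Lemmas 4.2 and 3.1(a) give $\mathbb E|c_i-p(y_t)|^2\le2\cdot8^{-i}e_t$. By the triangle inequality, $\mathbb E|c_i-c_{i-1}|^2\le4\cdot8^{1-i}e_t$.

Let $\zeta:=2^I(c_I-c_{I-1})$. Since $\Pr(I=i)=2^{-i}$,
$$\mathbb E|\zeta|^2\le\sum_{i\ge1}2^i\cdot4\cdot8^{1-i}e_t\le11e_t,\qquad\mathbb E\langle\zeta,h\rangle=\sum_{i\ge1}\mathbb E\langle c_i-c_{i-1},h\rangle=\langle p(y_t)-u_t,h\rangle .$$
Both claims follow, because $\tilde r_t=y_t-u_t-\zeta$ and a variance is at most a second moment. ∎

All expectations below are finite. To see this, use induction in the order of computation, with the hypothesis that each feasible point $u$ has $\mathbb Ee(u;a)<\infty$ and each vector has finite $|\cdot|_2$. The hypothesis passes to midpoints by convexity, to outputs of Solve by Lemmas 3.1(a), 3.1(c) and 4.2, and to $\tilde r_t$ by Lemma A.1.

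**Lemma A.2 (Tracking).** $\Sigma_e\le4\delta\,(e^\circ+\Sigma_r+\Sigma_y)$.

*Proof.* For $1\le m\le T$, let $\hat y_m:=y_{m-\tau(m)}+\tau(m)\dot y_{m-\tau(m)}$ be the predicted center. Define
$$\hat e_m:=e(q_m;\hat y_m),\quad\bar e_t:=e(q_t;y_t),\quad\hat\Sigma:=\sum_{m=1}^{T-1}\mathbb E\hat e_m,\quad\bar\Sigma:=\sum_{t=0}^T\tau(t)^{-4}\,\mathbb E\bar e_t .$$
We have $\bar e_0=\hat e_T=e^\circ$. By Lemma 4.2,
$$\Sigma_e\le\delta\bar\Sigma.\tag{5}$$

*Step 1: prediction errors.* For $i<j$, let $V(i,j):=\sum_{t=i}^{j-1}|\ddot y_t|^2$. We have the identities
$$y_j-y_i-(j-i)\dot y_i=\sum_{t=i}^{j-1}(j-t)\ddot y_t,\qquad y_j-y_i-(j-i)\dot y_j=-\sum_{t=i}^{j-1}(t-i)\ddot y_t .$$
By Cauchy–Schwarz,
$$|y_j-y_i-(j-i)\dot y_s|^2\le(j-i)^3V(i,j)\quad\text{for }s\in\{i,j\}.\tag{6}$$
Lemma 3.1(c) now gives $\bar e_m\le2\hat e_m+\tau(m)^3V(m-\tau(m),m)$. For a fixed value of $\tau(m)$, the intervals $[m-\tau(m),m)$ are disjoint. The sum of $\tau^{-1}$ over powers of two is at most $2$. Hence
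$$\bar\Sigma\le3e^\circ+2\hat\Sigma+2\Sigma_y.\tag{7}$$

*Step 2: one look-ahead point.* Fix $0<m<T$. Put $M=2\tau(m)$, $i=m-M/2$ and $j=m+M/2$. The point $q_m$ is computed from the starting point $\frac12(u_i+q_j)$ with factor $\eta_j$. By (6),
$$\big|\tfrac12(y_i+y_j)-\hat y_m\big|^2\le\tfrac14M^3V(i,j).$$
Use Lemma 3.1(c) to move the center from $\hat y_m$ to $\frac12(y_i+y_j)$, and then apply Lemma 3.2. Both lemmas hold pathwise, so it does not matter that $y_j$ is determined later. With Lemma 4.2 we obtain
$$\mathbb E\hat e_m\le\eta_j\,\mathbb E\Big[6\bar e_j+6e_i+8|r_i|^2+8|r_j|^2+S(y_i,y_j)+\tfrac14M^3V(i,j)\Big].\tag{8}$$

*Step 3: summation by parts.* Fix $M\in\{2,4,\dots,T\}$ and let $N=T/M$. The pairs $(i,j)$ of Step 2 with this $M$ are $(lM,(l+1)M)$ for $0\le l<N$. Let $Y_l:=y_{(l+1)M}-y_{lM}$ for these $l$, and let $Y_{-1}=Y_N:=0$. Then
$$\sum_{l=0}^{N-1}S(y_{lM},y_{(l+1)M})=\sum_{l=0}^N\langle r_{lM},Y_{l-1}-Y_l\rangle\le\sum_{l=0}^N|r_{lM}|^2+\frac14\sum_{l=0}^N|Y_{l-1}-Y_l|^2 .$$
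Write $V_l:=V(lM,(l+1)M)$. Comparing both $Y_{l-1}$ and $Y_l$ with $M\dot y_{lM}$ through (6) gives
$$|Y_{l-1}-Y_l|^2\le2M^3(V_{l-1}+V_l)\quad(0<l<N).$$
At the ends, $|Y_0|^2\le M^3V_0$ because $\dot y_0=0$, and $|Y_{N-1}|^2\le2M^3V_{N-1}+2M^2|\dot y_T|^2$. Therefore
$$\mathbb E\sum_{l=0}^{N-1}S(y_{lM},y_{(l+1)M})\le\Sigma_r+M^3\Sigma_y.\tag{9}$$

*Step 4: summing over scales.* Sum (8) over $m$. A given $j$ arises from exactly $\log_2\tau(j)\le\tau(j)$ values of $m$, so the terms $6\eta_j\bar e_j$ contribute at most $6\delta\bar\Sigma$. The other terms are nonnegative, by Lemma 3.1(d). For them we use $\eta_j\le\delta M^{-5}$ and (9):
$$\hat\Sigma\le6\delta\bar\Sigma+\delta\sum_{M=2,4,\dots}M^{-5}\Big(6\Sigma_e+17\Sigma_r+\tfrac54M^3\Sigma_y\Big)\le\delta\,(7\bar\Sigma+\Sigma_r+\Sigma_y).$$
The last step uses $\sum M^{-5}\le\frac1{31}$, $\sum M^{-2}\le\frac13$ and (5). Inserting this into (7) gives
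$$(1-14\delta)\bar\Sigma\le3(e^\circ+\Sigma_r+\Sigma_y).$$
Since $14\delta\le\frac14$, the lemma follows from (5). ∎

We now prove the theorem. The plan is to bound the right-hand side of Lemma A.2 in terms of $\Sigma_e$ itself and the initial data.

*Potential.* Let
$$\Psi_t:=b_t\big(F(u_{t-1})-F^\star\big)+\frac1{2T}|z_t-u^\star|^2 .$$
Apply Lemma 3.1(b) to $(u_t,y_t)$ twice: with $u'=u_{t-1}$ and weight $b_t$, and with $u'=u^\star$ and weight $1$. Since $(b_t+1)y_t-b_tu_{t-1}=z_t$,
$$b_{t+1}\big(F(u_t)-F^\star\big)\le b_t\big(F(u_{t-1})-F^\star\big)+\langle r_t,z_t-u^\star\rangle-\tfrac{b_{t+1}}2|r_t|^2+b_{t+1}e_t .$$
By Lemma A.1, conditionally on the history before step 4,
$$\tfrac1{2T}\mathbb E|z_{t+1}-u^\star|^2\le\tfrac1{2T}|z_t-u^\star|^2-\langle r_t,z_t-u^\star\rangle+\tfrac T2\big(|r_t|^2+11e_t\big).$$
Adding these and using $2T\le b_{t+1}\le4T$ gives
$$\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t-\tfrac T2\mathbb E|r_t|^2+10T\,\mathbb Ee_t .$$
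Define
$$\Gamma:=\frac{\Psi_0}T=2\big(F(a)-F^\star\big)+\frac{|a-u^\star|^2}{2T^2},\qquad B:=\Gamma+10\Sigma_e .$$
Summing over $t$, and using $b_{T+1}\ge3T$, we get
$$\Sigma_r\le2B,\qquad|z_t-u^\star|_2\le T\sqrt{2B},\qquad\mathbb EF(u_T)-F^\star\le B/3.\tag{10}$$

*Differences of the centers.* Let $\rho_t:=y_t-u_t$, so that $\rho_{-1}=0$. Lemma 3.1(a) gives $|\rho_t|^2\le2|r_t|^2+4e_t$. With Lemma A.1, (10) and $\Sigma_e\le B/10$, this yields
$$\sum_{t=0}^T\mathbb E|\rho_t|^2\le5B,\qquad\sum_{t=0}^T\mathbb E|\tilde r_t|^2\le4B.\tag{11}$$
Since $y_t$ is a convex combination of $u_{t-1}$ and $z_t$, induction shows that for $0\le t\le T$,
$$|u_{t-1}-u^\star|_2\le T\sqrt{2B}+\sum_{i=0}^{t-1}|\rho_i|_2\le T\sqrt{2B}+\sqrt{5TB}.$$
Hence the momentum $\pi_t:=y_t-u_{t-1}=(z_t-u_{t-1})/(b_t+1)$ satisfies
$$|\pi_t|_2\le\frac{2T\sqrt{2B}+\sqrt{5TB}}{2T}\le3\sqrt B .$$
From $z_t-y_t=b_t\pi_t$ we obtain
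$$(b_t+2)\pi_{t+1}=z_{t+1}-u_t=b_t\pi_t-T\tilde r_t+\rho_t .$$
Also $\dot y_t=\pi_t-\rho_{t-1}$. Together these give
$$\ddot y_t=\frac{-2\pi_t-T\tilde r_t+\rho_t}{b_t+2}-\rho_t+\rho_{t-1},\qquad|\ddot y_t|\le\tfrac1T|\pi_t|+\tfrac12|\tilde r_t|+\tfrac32|\rho_t|+|\rho_{t-1}| .$$
By Minkowski's inequality and (11),
$$\Big(\sum_{t=0}^{T-1}\mathbb E|\ddot y_t|^2\Big)^{1/2}\le\big(3+1+\tfrac52\sqrt5\big)\sqrt B\le10\sqrt B,\qquad|\dot y_T|_2\le(3+\sqrt5)\sqrt B\le6\sqrt B .$$
Thus $\Sigma_y\le136B$.

*Closing the estimate.* By (4), $e^\circ\le F(a)-F^\star\le B/2$. Lemma A.2 now gives
$$10\Sigma_e\le40\cdot139\,\delta B\le B/9 .$$
As $B$ is finite, it follows that $B\le\frac98\Gamma$. By (10), $\mathbb EF(u_T)-F^\star\le\frac38\Gamma$, which is the claimed inequality.

*Cost.* Suppose $\tau(t)=2^l$. The factor $\eta_t$ is used at most $1+l$ times, and each use costs $O((1+l)/(1-\Theta))$ calls. At most $2T2^{-l}$ indices $t\in\{0,\dots,T\}$ have $\tau(t)=2^l$. Since $\sum_l(1+l)^22^{-l}$ converges, steps 2 and 3 cost $O(T/(1-\Theta))$ calls in total. Step 4 has the same order of expected cost, because $\mathbb EI=2$. ∎

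### A.5 Proofs of Corollaries 4.7 and 4.8

In Corollary 4.7, the second term of Theorem 4.5 is at most $\frac3{8\mu T^2}(F(a)-F^\star)\le\frac18(F(a)-F^\star)$.

For Corollary 4.8, note that Sections A.1, A.2 and A.4 use only convexity, the bound on $B_\phi$ in (3), the existence of minimizers, and the conclusion of Lemma 4.2. Take $\phi=0$, $R=F$ and $|\cdot|^2=\beta\|\cdot\|^2$. Implement Solve by $\lceil\log_2(1/\eta)\rceil$ runs of the routine. Then apply Corollary 4.7 repeatedly, with growth constant $\mu/\beta$ and $T=O(\sqrt{\beta/\mu})$. ∎

### A.6 Proofs of Theorems 4.3 and 4.4

The definitions of $\kappa$ and $\Lambda$ give, in the smooth and Lipschitz cases respectively,
$$|h|^2\le2(\kappa-1)\tfrac\gamma n\|h\|^2\ \text{ for all }h,\qquad|u-u'|^2\le8\Lambda\ \text{ for feasible }u,u'.\tag{12}$$

**Lemma A.3.** *Phase II takes $O(2^J)$ rounds and $O(2^J/(1-\Theta))$ expected calls. Let $E_0:=\mathbb E[\max D-D(a_0)]$. Then $\mathbb E\,\mathrm{Gap}(\bar\alpha)\le8E_0$ for smooth losses, and $\mathbb E\,\mathrm{Gap}(\bar\alpha)\le8E_0+8\Lambda4^{-J}$ for Lipschitz losses.*

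*Proof.* The epoch lengths form a geometric sequence, which gives the cost.

Put $s:=\mu_1=4^{-J}$ and $\Delta_j:=F_j(a_j)-\min F_j$. The function $F_j-\frac{\mu_j}2|\cdot|^2$ is convex, and stage $j$ uses $T^2=4/\mu_j$. Hence Corollary 4.7 applies to each of its epochs. Moreover $F_j(a_{j-1})=F_{j-1}(a_{j-1})$ and $\min F_j\ge\min F_{j-1}$. Since $(7/8)^{21}\le1/16$, we get $\mathbb E\Delta_j\le16^{-j}E_0$.

Stage $j$ does not increase $F_j$ in conditional expectation, so
$$\tfrac{\mu_j}2\,\mathbb E|a_j-a_{j-1}|^2\le\mathbb E\big[F_j(a_j)-\min F_{j-1}\big]\le\mathbb E\Delta_{j-1}.$$
Let
$$\xi:=\sum_{j=1}^J\mu_j(\bar\alpha-a_{j-1})=\sum_{i=1}^J\Big(\sum_{j\le i}\mu_j\Big)(a_i-a_{i-1}).$$
Since $\sum_{j\le i}\mu_j\le\frac43\mu_i$,
$$|\xi|_2\le\frac43\sum_{i=1}^J\sqrt{2\mu_i16^{1-i}E_0}\le\frac83\sqrt{2sE_0}.$$
Thus $Z:=\Delta_J+\frac12|\xi|^2$ satisfies $\mathbb EZ\le(\frac14+\frac{64}9)sE_0\le8sE_0$. Expanding the quadratic $F_J-F_0$ at $\bar\alpha$ shows that, for every $h$,
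$$F_0(\bar\alpha)-F_0(\bar\alpha+h)\le\Delta_J+\langle\xi,h\rangle+\tfrac16|h|^2\le Z+\tfrac23|h|^2.\tag{13}$$

Choose $u$ with $-u_i\in\partial\ell_i(x_i^Tw(\bar\alpha))$, and let $h:=u-\bar\alpha$. The Fenchel–Young equalities for $\ell_i$ and $g$ give
$$\mathrm{Gap}(\bar\alpha)=R(\bar\alpha)-R(u)-\nabla f(\bar\alpha)^Th .$$
Set $\gamma=0$ in the Lipschitz case. By (3) and the $(\gamma/n)$-strong convexity of $R$,
$$F_0(\bar\alpha)-F_0(\bar\alpha+sh)\ge s\,\mathrm{Gap}(\bar\alpha)+\frac{\gamma s(1-s)}{2n}\|h\|^2-\frac{s^2}4|h|^2 .$$
Combining this with (13), applied to $sh$, yields
$$\mathrm{Gap}(\bar\alpha)\le\frac Zs+s|h|^2-\frac{\gamma(1-s)}{2n}\|h\|^2 .$$
For smooth losses $s\le1/(6\kappa)$, so the last two terms have a nonpositive sum by (12). For Lipschitz losses their sum is at most $8\Lambda s$. Taking expectations finishes the proof. ∎

#### A.6.1 Proof of Theorem 4.3

By strong convexity and (12), $F=-D$ satisfies the growth condition of Corollary 4.7 at every feasible point, with $\mu=1/(2\kappa)$. Phase I uses $T^2=4^J\ge3/\mu$. Hence
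$$E_0\le(7/8)^{8\ln(8\epsilon_0/\epsilon)}\epsilon_0\le\epsilon/8,$$
and Lemma A.3 gives $\mathbb E\,\mathrm{Gap}(\bar\alpha)\le\epsilon$. The cost bounds follow from Theorem 4.5, Lemma A.3 and $2^J=O(\sqrt\kappa)$. ∎

#### A.6.2 Proof of Theorem 4.4

The initial Solve needs one round and $O(\log(2+\epsilon_0/\Lambda)/(1-\Theta))$ calls. By (4) and (12), we have $e(\alpha^0;\alpha^0)\le\epsilon_0$ and $\min Q_{\alpha^0}\le F^\star+4\Lambda$. The expected suboptimality after this Solve is therefore $\beta_0\le5\Lambda$.

Let $\beta_j$ be the expected suboptimality after stage $j$ of Phase I. Theorem 4.5 and (12) give
$$\beta_j\le\big(\tfrac34\big)^8\beta_{j-1}+4\cdot\tfrac3{16}\cdot8\Lambda4^{-j}\le\tfrac18\beta_{j-1}+6\Lambda4^{-j}.$$
By induction, $\beta_j\le12\Lambda4^{-j}$. Lemma A.3 then gives $\mathbb E\,\mathrm{Gap}(\bar\alpha)\le104\Lambda4^{-J}\le\epsilon$. The epoch lengths in both phases sum to $O(2^J)=O(1+\sqrt{\Lambda/\epsilon})$. ∎

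### A.7 Proof of Theorem 4.6

*The data.* Fix an integer $n_0\ge4$ and $\omega\in(0,1]$, both chosen below. Given orthonormal vectors $\mathbf e_1,\dots,\mathbf e_{n_0}$ and $\mathbf e_0:=0$, a *chain* consists of the examples
$$x_i=\frac{\mathbf e_i-\mathbf e_{i-1}}{\sqrt2}\quad(1\le i<n_0),\qquad x_{n_0}=\frac{\sqrt{1-\omega}\,\mathbf e_{n_0}-\mathbf e_{n_0-1}}{\sqrt2}.$$
The first example has label $\beta_1=\beta>0$, and all others have label $\beta_i=0$. The loss is $\ell_i(t)=\frac12(t-\beta_i)^2$ in case (i) and $\ell_i(t)=|t-\beta_i|$ in case (ii).

Let $m:=\lfloor1/(1-\Theta)\rfloor$. Group the machines in pairs and give each pair $m$ chains, with all chains in mutually orthogonal subspaces. One machine of the pair holds the odd positions and the other holds the even positions. Then (1) holds with $\sigma'=2$. The columns on each machine are orthogonal and have maximal norm $1$, so $\sigma_k=1$ and $\sigma=n$. Hence $\kappa=1+2/(\lambda n)$ in case (i) and $\Lambda=2/(\lambda n)$ in case (ii). Choose $\lambda$ to match the prescribed value.

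The function $-nD$ is the sum over chains of
$$H(a):=\frac1{4\lambda n}\Big[\sum_{i<n_0}(a_i-a_{i+1})^2+(1-\omega)a_{n_0}^2\Big]+\sum_{i=1}^{n_0}\ell_i^*(-a_i),$$
where $a\in\mathbb R^{n_0}$ holds the dual variables of the chain.

*The solver.* Subproblem (LO) separates over coordinates. The solver picks, among its $m$ chains, one that offers the largest gain. It optimizes its coordinates in that chain exactly and returns zero elsewhere. This achieves at least a fraction $1/m\ge1-\Theta$ of the possible gain, so Assumption 4.1 holds.

*Progress.* The *frontier* $s$ of a chain is the largest position at which some solver output has been nonzero, or $0$ if there is none. Let $s'$ be its value at the latest round, with $s'=0$ before the first round. We claim that $s\le s'+1$ at all times.

Consider a call on machine $k$ and a position $i\ge s'+2$ stored there. By induction, $\alpha_i=0$. The vector $w$ is a combination of columns at positions at most $s'$, other columns of machine $k$, and columns of other chains. All of these are orthogonal to $x_i$. Since also $\beta_i=0$, the unique optimal update is $h_i=0$. This proves the claim.

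Consequently, each call advances at most one frontier, by at most one, and no frontier exceeds the number of rounds plus one. From now on, let $s$ be the final frontier of a uniformly random chain. There are $mK/2$ chains. The expected number of rounds is thus at least $\mathbb Es-1$, and the expected number of calls per machine is at least
$$\frac m2\,\mathbb Es\ge\frac{\mathbb Es}{4(1-\Theta)}.$$
The output vanishes beyond the frontiers. It remains to show that $\mathbb Es\ge N$.

*Case (i).* Take $\omega=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\beta=\frac1{1-\omega}$, and choose $n_0$ with $\omega^{2n_0}\le\varrho$. Here $\ell_i^*(-a_i)=\frac12a_i^2-\beta_ia_i$ and $\frac1{4\lambda n}=\frac{\kappa-1}8$. The identity $\frac{\kappa-1}4(1-\omega)^2=\omega$ shows that $\nabla H$ vanishes at $a_i^\star=\omega^{i-1}$. Hence $H(0)-H(a^\star)=\beta/2$.

If $a$ vanishes beyond position $s$, then $1$-strong convexity gives
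$$H(a)-H(a^\star)\ge\frac{\omega^{2s}-\omega^{2n_0}}{2(1-\omega^2)}\ge\frac{\omega^{2s}-\omega^{2n_0}}2\,\big(H(0)-H(a^\star)\big).$$
The accuracy requirement therefore forces $\mathbb E\,\omega^{2s}\le3\varrho$. Jensen's inequality and $\ln(1/\omega)\le2/(\sqrt\kappa-1)$ give $\mathbb Es\ge N$.

*Case (ii).* Take $\omega=1$, $n_0=\lfloor\frac15\sqrt{\Lambda/\epsilon}\rfloor\ge4$ and $\beta=\Lambda/(8n_0)$. On its domain $[-1,1]^{n_0}$,
$$H(a)=\frac\Lambda8\sum_{i<n_0}(a_i-a_{i+1})^2-\beta a_1 .$$
The minimum is $-\beta$, attained at the all-ones vector. If $a_{n_0}=0$, then Cauchy–Schwarz gives
$$H(a)+\beta\ge\frac\Lambda{8n_0}\big(a_1^2-a_1+1\big)\ge\frac{3\Lambda}{32n_0}.$$
There are $n/n_0$ chains, so
$$\epsilon\ge\mathbb E\big[\max D-D(\bar\alpha)\big]\ge\frac{3\Lambda}{32n_0^2}\Pr(s<n_0)\ge2\epsilon\Pr(s<n_0).$$
Hence $\mathbb Es\ge n_0/2\ge\frac2{25}\sqrt{\Lambda/\epsilon}\ge N$. ∎
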